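# NONPARAMETRIC ESTIMATION OF A PERIODIC FUNCTION WITHOUT A MODEL FOR THE OBSERVATION TIMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A periodic function of unknown period and shape is observed at $n$ fixed times, in Gaussian noise of known variance. Of the times we assume only that their span is at most a power of $n$, and that each unit interval contains at most $n^{o(1)}$ of them. Our results hold for each shape in a known Hölder ball of order $\beta\ge2$, and for all frequencies in a fixed band outside a set of vanishing measure. We show that the shape can be estimated, up to translation and time reversal, at the rate $n^{-\beta/(2\beta+1)}$, even when the period is not identifiable. The resulting posterior distribution of the frequency, however many modes it has, merges in total variation with that of an observer who knows the shape up to translation and reversal. If the schedule has no outlying times and resolves the frequency of a sinusoid, the posterior median is efficient. The proofs rest on a rigidity theorem for the phases at two different frequencies.

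**KEY WORDS AND PHRASES.** aliasing, fixed design, frequency estimation, regularity lemma, semiparametric efficiency, spectral window, variable stars.

**SHORT TITLE.** Periodic functions on general schedules

## 1. INTRODUCTION

A survey measures every star in a field at the same times. These times are set by daylight, the moon, the seasons and the weather, and they follow no simple stochastic model. Their pattern creates aliases, so that the likelihood of a star's period often has several peaks. When the shape of the light curve is unknown there is a further danger. A wrong period combined with a wrong shape might fit the data as well as the truth does.

Hall, Reimann and Rice (2000) found that the period can be estimated as accurately as if the shape were known, and the shape as accurately as if the period were known. They proved this for three random models of the observation times, with the search confined to a shrinking neighbourhood of the true period. We ask whether the two problems also separate for a general schedule, and over the whole range of trial periods.

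We show that they do for every schedule that has polynomial span and is not heavily clustered. We assume Gaussian errors and a fixed smooth shape, and we exclude a set of frequencies whose measure tends to zero. Such an exclusion is unavoidable. It also suits the application, where the schedule is common to all stars and the periods vary continuously among them.

There are three statistical conclusions. First, the shape is recovered at the usual nonparametric rate, up to translation and reversal of time, however badly the period is aliased. Secondly, the posterior distribution of the frequency computed from the estimated shape is asymptotically the one computed from the true shape. Ignorance of the shape therefore creates no new aliases, beyond time reversal, and does not alter the odds among the existing ones. Thirdly, under an explicit resolution condition we obtain an efficient estimator without a starting value.

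The reason is a rigidity property of phases. Plot the phases of the observations at any trial frequency against their phases at the true one. For most true frequencies, the plot is asymptotically a mixture of straight lines on the torus. Thus no trial frequency can bend the phase axis, as it would need to do to turn one shape into another.

Earlier efficiency results each assume a particular sampling scheme. Regular or continuous observation is treated by Golubev (1988), Quinn and Thomson (1991), Gassiat and Lévy-Leduc (2006) and Castillo (2007). Serra (2026) proves a semiparametric Bernstein–von Mises theorem under continuous observation. Periodogram methods for random schedules are studied by Hall and Li (2006) and by Lévy-Leduc, Moulines and Roueff (2008), who give a rate-optimal preliminary estimator for renewal sampling. Toulis and Bean (2021) argue that such sampling assumptions are unrealistic, and construct confidence sets for general schedules by inverting randomisation tests. Their theory concerns the validity of the sets, not their size. We know of no earlier comparison between known and unknown shape for general fixed schedules.

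The closest relative of our rigidity theorem is in cryptography. Aggarwal, Dodis and Lovett (2018) show that separate tampering with two uniform random vectors over a prime field changes their inner product, approximately, by a mixture of affine maps. Li (2012) studies related questions for sources of lower entropy. In our problem one of the two variables is confined to an arbitrary sparse set, and the proof is different. It combines Szemerédi's (1978) regularity lemma with the fact that a long sum carries little information about any one summand, an idea familiar from Kaimanovich and Vershik (1983).

## 2. MODELS AND METHODOLOGY

Let $\mathbb T=\mathbb R/\mathbb Z$, with its points represented in $(-\frac12,\frac12]$, and put $e(x)=\exp(2\pi ix)$. We observe

$$Y_j=g(\omega t_j+\phi)+\epsilon_j,\qquad 1\le j\le n. \tag{2.1}$$

The frequency $\omega$ lies in a fixed compact interval $\Omega\subset(0,\infty)$ of positive length, the period is $1/\omega$, and $\phi\in\mathbb T$. We assume the following throughout.

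(a) The times $t_j$ are nonrandom and may depend on $n$. For some constant $A$, $\max_j|t_j|\le n^A$. No interval of unit length contains more than $m_n$ of the times, where $m_n=n^{o(1)}$.

(b) The function $g$ is fixed and nonconstant, has smallest period 1, and lies in a known Hölder ball $\mathcal F$ of order $\beta\ge2$. Writing $b=\lceil\beta\rceil-1$, the ball consists of the functions on $\mathbb T$ whose derivatives of orders $0,\ldots,b$ are bounded by $R$, and whose $b$th derivative is Hölder with exponent $\beta-b$ and constant $R$.

(c) The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ known.

Condition (a) allows any $n$ distinct integers below $n^A$. It holds with probability tending to one in each of the three models of Hall, Reimann and Rice.

For $\zeta=(\xi,\psi)$ in the group $\Gamma=\mathbb R\times\mathbb T$, define the phases $u_j(\zeta)=\xi t_j+\psi\in\mathbb T$. They are additive in $\zeta$. Put $\Theta=\Omega\times\mathbb T$ and $\Theta^\pm=\Theta\cup(-\Theta)$. We write $\theta=(\omega,\phi)$ for the true parameter and $\zeta$ for a trial value, and abbreviate
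$$u_j=u_j(\theta),\qquad v_j=u_j(\zeta).$$
Call $g$ *symmetric* if some translate of it is even, and *asymmetric* otherwise.

To estimate the shape, let $r_n=n^{-\beta/(2\beta+1)}$ and

$$S(f,\zeta)=\sum_{j=1}^n[Y_j-f\{u_j(\zeta)\}]^2. \tag{2.2}$$

Let $\mathcal C$ be the set of pairs in $\mathcal F\times\Theta$ at which $S$ is within $C_0nr_n^2$ of its minimum. Here $C_0$ is a sufficiently large constant, depending only on $\beta$, $R$ and $\sigma$. If $\mathcal C$ contains a pair with $f$ even, discard the pairs with $f$ not even. Among those remaining choose one that minimises $\int f'^2$, and call its first component $\hat g$. This last step rules out multiples of the period.

For inference about the frequency, associate with each $f$ the probability density

$$\pi_f(\xi)\ \propto\ \sum_\pm\int_{\mathbb T}\exp\Big[-\frac{S\{f,(\pm\xi,\psi)\}}{2\sigma^2}\Big]d\psi,\qquad\xi\in\Omega. \tag{2.3}$$

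It is unchanged if $f$ is translated or reversed. The density $\pi_g$ is the posterior of an *oracle* who knows $g$, and who has uniform priors on frequency, phase and direction of time. We propose to use $\pi_{\hat g}$.

We shall prove that, for most $\omega$ and with probability tending to one,

$$\min_{\pm,\,c}\|\hat g(\pm\,\cdot+c)-g\|_2\le Cr_n, \tag{2.4}$$

and that

$$\int_\Omega|\pi_{\hat g}-\pi_g|\to0\quad\text{in probability}. \tag{2.5}$$

The rate in (2.4) is the standard one for regression with known design points (Stone, 1982). Neither statement requires the frequency to be identifiable. The same $\hat g$ serves in both, without undersmoothing.

A Normal limit for a point estimator does require more of the schedule. Let $\bar t$ and $T_n$ be the mean and standard deviation of the times, and let $W(\delta)=n^{-1}\sum_je(\delta t_j)$ be the spectral window. We use the following conditions.

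(d) $\max_j|t_j-\bar t|=O(T_n)$.

(e) There are $\gamma>0$ and sets $\Omega_n'\subset\Omega$, with $|\Omega\setminus\Omega_n'|\to0$, such that for each $\eta>0$ and all large $n$,
$$\sum_j(\cos2\pi v_j-\cos2\pi u_j)^2\ge n^\gamma$$
whenever $\theta\in\Omega_n'\times\mathbb T$, $\zeta\in\Theta$ and $|\xi-\omega|\ge\eta/T_n$.

(e′) There is $\gamma>0$ such that for each $\eta>0$ and all large $n$, $n\{1-|W(\delta)|\}\ge n^\gamma$ whenever $\delta\in(\Omega-\Omega)\cup(\Omega+\Omega)$ and $|\delta|\ge\eta/T_n$.

Condition (e) says that the schedule resolves the frequency of a sinusoid. Under (d) and (e), the median $\hat\omega$ of $\pi_{\hat g}$ satisfies

$$n^{1/2}T_n(\hat\omega-\omega)\to N(0,\sigma^2/\|g'\|_2^2) \tag{2.6}$$

in distribution, for most $\omega$. If $g$ is asymmetric, (e′) may replace (e). The variance is the information bound for known shape and unknown phase. When $T_n^2\sim\mu^2n^2/12$, where $\mu$ is the mean spacing, conversion from frequency to period gives the variance obtained by Hall, Reimann and Rice.

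## 3. EXAMPLES

*A regular grid.* Let $t_j=j$. At a rational frequency only finitely many phases are observed, so some frequencies must be excluded. Also, the shape $g$ at frequency $\omega$ produces the same data as $g(-\,\cdot)$ at frequency $1-\omega$, with the sign of $\phi$ changed. This is why (2.4) allows reversal, and why the oracle is not told the direction of time.

*Two time scales.* Let $t_j=j$ for $j\le n/2$ and $t_j=n^4j$ for $j>n/2$. The frequencies $\omega+kn^{-4}$, $|k|\le n$, are asymptotically indistinguishable. There are less obvious aliases too. Take $\phi=\psi=0$ and any integer $q$. Some $\xi$ within $n^{-4}$ of $\omega$ satisfies $n^4\xi\equiv qn^4\omega$ modulo 1. Then $v_j\approx u_j$ on the first half of the data, while $v_j=qu_j$ on the second. So mixtures of different lines do occur. If $g$ is even, the choice $q=-1$ gives an alias that reverses only half of the observations. Results (2.4) and (2.5) apply nonetheless.

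*Very small jitter.* Let $t_j=j+a_nU_j$, where the $U_j$ are independent and Uniform on $(-\frac12,\frac12)$, and $n^{\gamma-1/2}\le a_n\le1$ for some $\gamma>0$. Conditions (a) and (d) are clear. To check (e), note that $w=EW$ has modulus
$$|w(\delta)|=\Big|\frac{\sin\pi n\delta}{n\sin\pi\delta}\cdot\frac{\sin\pi a_n\delta}{\pi a_n\delta}\Big|,$$
and that the sum in (e) has expectation at least
$$n\{1-|w(\xi-\omega)|-|w(\xi+\omega)|-\tfrac12|w(2\xi)|-\tfrac12|w(2\omega)|\}.$$
Suppose $2\omega$ is at least $n^{-\gamma}$ from the integers. Then at most one of the four arguments is within $n^{-\gamma}/4$ of an integer, and the others contribute $O(n^\gamma)$. The expectation is therefore at least a constant multiple of $na_n^2\ge n^{2\gamma}$. Chernoff's bound, applied on a fine grid of $(\theta,\zeta)$, gives (e) almost surely. Thus jitter slightly larger than $n^{-1/2}$ suffices for (2.6), on a band of any fixed width. If instead $a_n=O(n^{-1/2})$, the laws at $\omega$ and $\omega+1$ have bounded Kullback–Leibler divergence, even for known $g$.

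*A schedule that is too sparse.* Let $t_j=n^j$, and draw $\omega$ uniformly from $\Omega$. Consider the digits of $\omega$ in base $n$. Outside an event of probability $o(1)$, the phases can be coupled to within $1/n$ with independent Uniform variables. Two shapes with the same distribution of values therefore give asymptotically the same law for the data. An example is a pair of equal bumps placed at two different separations. Hence (2.4) needs some restriction on the span. We do not determine the weakest one.

## 4. ASYMPTOTIC PROPERTIES

### 4.1. Statement of results

A *line* in $\mathbb T^2$ is a curve $s\mapsto(ps,qs+c)$, where $p\ge1$ and $q$ are coprime integers and $c\in\mathbb T$. For a continuous real function $G$ on $\mathbb T^2$, let
$$\lambda(G)=\inf_{p,q,c}\int_0^1G(ps,qs+c)\,ds.$$
Call a sequence of sets $\Omega_n\subset\Omega$ *full* if $|\Omega\setminus\Omega_n|\to0$.

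**Theorem 1.** *Assume (a). There is a full sequence $\Omega_n$ such that, for every continuous $G$,*
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Omega_n\times\mathbb T,\ \zeta\in\Theta^\pm}\ \frac1n\sum_jG(u_j,v_j)\ \ge\ \lambda(G).$$

By the separation theorem, this says that every weak limit of the empirical distributions of $(u_j,v_j)$ lies in the closed convex hull of the uniform distributions on lines.

**Theorem 2.** *Assume (a)–(c). There are a constant $C$ and a full sequence $\Omega_n$ such that (2.4) holds with probability tending to one, uniformly in $\theta\in\Omega_n\times\mathbb T$.*

**Theorem 3.** *Assume (a)–(c). There is a full sequence $\Omega_n$ such that (2.5) holds uniformly in $\theta\in\Omega_n\times\mathbb T$.*

**Theorem 4.** *Assume (a)–(d). Assume also either (e), or that $g$ is asymmetric and (e′) holds. There is a full sequence $\Omega_n$ such that (2.6) holds along every sequence of true values in $\Omega_n\times\mathbb T$.*

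Suppose that frequency, phase and direction are drawn from the oracle's prior. Theorem 3, applied to $g$ and to $g(-\,\cdot)$, gives $E\int|\pi_{\hat g}-\pi_g|\to0$. Hence, for any sequence of uniformly bounded loss functions for $\omega$, the Bayes rule computed from $\pi_{\hat g}$ has risk within $o(1)$ of the oracle's. Likewise, sets of $\pi_{\hat g}$-probability $1-\alpha$ have average coverage tending to $1-\alpha$.

In Theorems 2–4 the sets $\Omega_n$ may depend on $g$, and we do not claim uniformity over $\mathcal F$. The results are asymptotic, and the proofs give no practical bound on the sample size required.

### 4.2. Resonance

Fix $0<\kappa<\frac13$. For $y\in\mathbb C^n$, let $\|y\|$ be the Euclidean norm and define the seminorm
$$\|y\|_\omega=\Big\{\sum_{k\ne0}k^{-2}\Big|\sum_jy_je(k\omega t_j)\Big|^2\Big\}^{1/2}\le2\sum_j|y_j|.$$
Vectors indexed by a subset of $\{1,\ldots,n\}$ are extended by zero. For Lipschitz $F$, Fourier expansion and the Cauchy–Schwarz inequality give

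$$\Big|\sum_jy_j\Big\{F(u_j)-\int F\Big\}\Big|\le\|F'\|_2\,\|y\|_\omega. \tag{4.1}$$

The indicator of a unit interval $I$ is bounded by a translate of $3\{\sin(\pi x)/(\pi x)\}^2$, whose Fourier transform is $3(1-|t|)_+$. This yields the standard large sieve bound
$$\int_I\Big|\sum_jy_je(k\omega t_j)\Big|^2d\omega\le3\sum_{|t_i-t_j|<1}|y_iy_j|\le6m_n\|y\|^2,\qquad k\ne0,$$
and hence

$$\int_I\|y\|_\omega^2\,d\omega\le20m_n\|y\|^2. \tag{4.2}$$

Say that $y$ *resonates* with $\omega$ if $\|y\|_\omega>n^\kappa\|y\|$. Call a random $\omega\in\Omega$ *diffuse* if it has a density bounded by $n^\kappa$. By (4.2), for large $n$ a fixed vector resonates with a diffuse $\omega$ with probability at most $n^{-\kappa/2}$. The same is true if the density is $O(n^\kappa)$, so we may condition on events whose probabilities are bounded below.

In Sections 4.2–4.4 the errors play no part, and probabilities refer to randomly chosen parameters. The threshold implied by "for large $n$" never depends on the law of those parameters, or on the sets $J$ and numbers $N$ that appear below.

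We shall form sums, denoted by $Z$ or $Z_a$, of a bounded number of bounded elements of $\Gamma$. Each is understood to be rounded to a grid of mesh $1/\lceil n^{A+3}\rceil$. It then takes at most $n^D$ values for large $n$, where $D=2A+7$ does not depend on the number of summands. Rounding changes every sum over $j$ by $O(n^{-2})$. This is negligible in all our inequalities, and we do not display it.

**Lemma 1.** *Let $\omega$ have density $O(n^\kappa)$, let $Z$ be discrete, and let $y(Z)\in\mathbb C^n$. With $I$ denoting mutual information, for large $n$,*
$$P\{y(Z)\text{ resonates with }\omega\}\le\frac{2\{I(Z;\omega)+\log2\}}{\kappa\log n}.$$
*If $L$ is fixed, $\omega_1,\ldots,\omega_L$ are independent with densities $O(n^\kappa)$, and $Z$ takes at most $n^D$ values, then for large $n$,*

$$\sum_{i=1}^LP\{y(Z)\text{ resonates with }\omega_i\}\le3D/\kappa. \tag{4.3}$$

*Proof.* Let $p$ be the probability of resonance. Under the product of the marginal laws of $Z$ and $\omega$, this event has probability $q\le n^{-\kappa/2}$. The data processing inequality gives $I(Z;\omega)\ge p\log(1/q)-\log2$. For (4.3), independence implies that $\sum_iI(Z;\omega_i)$ is at most the entropy of $Z$, which is at most $D\log n$. ∎

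### 4.3. Rigidity of phases

We need Theorem 1 for subsets of the schedule as well. Write $\operatorname{av}_J$ for the average over $j\in J$.

**Lemma 2.** *Let $G$ be continuous and $\nu>0$. For large $n$ the following holds. If $(\theta,\zeta)$ is a random element of $\Theta\times\Theta^\pm$ with $\omega$ diffuse, and $J$ is a fixed set with $|J|\ge n^{3\kappa}$, then*
$$P\{\operatorname{av}_JG(u_j,v_j)<\lambda(G)-\nu\}\le\nu.$$

*Proof.* If the conclusion failed we could condition on the event in question. So it suffices to prove, for every $\nu>0$, that $E\operatorname{av}_JG(u_j,v_j)\ge\lambda(G)-\nu$ for large $n$ whenever $\omega$ has density $O(n^\kappa)$. By uniform approximation we may take
$$G(u,v)=\sum_{|k|,|l|\le K}G_{kl}\,e(ku+lv).$$
Put $X=(\theta,\zeta)$ and $F_{kl}(X,j)=e(ku_j+lv_j)$.

We use the regularity lemma for finitely many bounded functions on a product of two probability spaces (Szemerédi, 1978; see also Tao, 2006). Given $\eta>0$, it provides partitions of the sample space of $X$ and of $J$. Apart from rectangles of total probability at most $\eta$, every rectangle $B\times J'$ of cells has the following two properties. First, $P(B)$ and $|J'|/|J|$ exceed a positive constant depending only on $K$ and $\eta$. Secondly, if $c_{kl}$ is the mean of $F_{kl}$ on the rectangle, then

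$$E\big[\,|\operatorname{av}_{J'}\{F_{kl}(X,j)-c_{kl}\}w_j|\ \big|\ B\,\big]\le\eta \tag{4.4}$$

for all $|k|,|l|\le K$ and all fixed weights with $|w_j|\le1$.

Fix $0<\rho<1$, put $L=\lceil16KD/\kappa\rceil$, and take $\eta\le\rho^{2KL}/(8KL)$. On a rectangle as above, call $(k,l)$ *large* if $|c_{kl}|\ge\rho$. The negative of a large pair is large. We claim that all large pairs satisfy $kp+lq=0$, for some coprime $p\ge1$ and $q$.

Suppose not. Then either some $(k,0)$ with $k\ne0$ is large, or two linearly independent pairs $(k,l)$ and $(k',l')$ are large. In the second case, $l'(k,l)-l(k',l')=(kl'-k'l,0)$. So in both cases there are $r\le2K$ large pairs $(k_a,l_a)$, with repetitions allowed, whose sum is $(k_0,0)$ with $0<|k_0|\le2K^2$.

Let $H_a(X)=k_a\theta+l_a\zeta\in\Gamma$, so that $\sum_aH_a(X)=k_0\theta$. Draw $X_0$ and $X_{ai}$, for $1\le a\le r$ and $1\le i<L$, independently from the law of $X$ given $B$. Define
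$$Z_a=H_a(X_0)+\sum_{i=1}^{L-1}H_a(X_{ai}),\qquad Z=\sum_aZ_a,\qquad y(Z)=\big(e\{u_j(Z)\}\big)_{j\in J'}.$$
Each $Z_a$ is a symmetric function of $L$ independent and identically distributed arguments. Hence $I(Z_a;X_0)\le L^{-1}D\log n$. The $Z_a$ are independent given $X_0$, so
$$I(Z;X_0)\le\sum_aI(Z_a;X_0)\le2KL^{-1}D\log n.$$
By Lemma 1, $y(Z)$ resonates with $\omega_0$ with probability at most $\frac14+o(1)$.

On the other hand, $Z-k_0\theta_0=\sum_{a,i}H_a(X_{ai})$, and so
$$\operatorname{av}_{J'}\,y_j(Z)\,e\{-k_0u_j(\theta_0)\}=\operatorname{av}_{J'}\prod_{a,i}F_{k_al_a}(X_{ai},j).$$
Replace the factors by their means one at a time, using (4.4) conditionally on the other factors. The total expected error is at most $2KL\eta\le\rho^{2KL}/4$. The product of the means has modulus at least $\rho^{2KL}$. Thus, with probability at least $\frac12$,
$$\|y(Z)\|_{\omega_0}\ge\frac{\rho^{2KL}}{4K^2}|J'|>n^\kappa|J'|^{1/2},$$
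the last inequality holding for large $n$. This is resonance, and the contradiction proves the claim.

Now let $G^\circ(u,v)=\int_0^1G(u+ps,v+qs)\,ds$. This function is everywhere at least $\lambda(G)$, and it consists of the terms of $G$ with $kp+lq=0$. By the claim, the means of $G$ and $G^\circ$ on the rectangle differ by at most $\rho\sum|G_{kl}|$. Summing over rectangles,
$$E\operatorname{av}_JG(u_j,v_j)\ge\lambda(G)-\rho\sum|G_{kl}|-2\eta\|G\|_\infty.$$
Choose $\rho$, and then $\eta$, sufficiently small. ∎

*Proof of Theorem 1.* Fix $G$ and $0<\nu<1$. Consider the set of $\omega$ for which the average of $G(u_j,v_j)$ is below $\lambda(G)-\nu$ for some $\phi$ and $\zeta$. This set is open in $\Omega$, and witnesses $(\phi,\zeta)$ can be chosen measurably from a countable dense set. If its measure were at least $n^{-\kappa}$, the uniform law on it would contradict Lemma 2. So its measure tends to zero. A diagonal argument over a countable dense set of functions $G$, with $\nu\downarrow0$, completes the proof. ∎

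### 4.4. Separation of shape from frequency

If $g$ is symmetric we assume from now on that it is even, which only changes $\phi$. Put $d(u,v)=|v-u|$ if $g$ is asymmetric, and $d(u,v)=\min(|v-u|,|v+u|)$ if $g$ is even. Let
$$M=M(\theta,\zeta)=\sum_j\{g(v_j)-g(u_j)\}^2.$$

Theorem 1 controls sums over $j$ only to within $o(n)$, whereas Theorem 3 needs log-likelihoods to within $o(1)$. The next result supplies the missing accuracy.

**Proposition 1.** *There are a constant $C$ and a full sequence $\Omega_n$ with the following property. For all $\theta\in\Omega_n\times\mathbb T$ and $\zeta\in\Theta^\pm$ there are signs $s_j=\pm1$, all positive if $g$ is asymmetric, such that $x_j=s_jv_j-u_j\in\mathbb T$ and $y_j=\sin2\pi x_j$ satisfy*

$$\sum_jx_j^2+\|y\|_\omega\le C(M+n^{3\kappa}). \tag{4.5}$$

The proof uses four lemmas. The first identifies the lines along which two shapes agree.

**Lemma 3.** *(i) If $f$ is continuous and $\lambda[\{g(u)-f(v)\}^2]=0$, then $f=g(\pm p\,\cdot+c)$ for some integer $p\ge1$ and some $c$.*

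*(ii) For each $\nu>0$ there is a constant $C$ such that $\lambda[C\{g(u)-g(v)\}^2-d(u,v)^2]\ge-\nu$.*

*Proof.* Take a sequence of lines along which $\int\{g(ps)-f(qs+c)\}^2ds\to0$. If $p+|q|\to\infty$, Parseval's identity and coprimality show that this integral tends to $\iint\{g(u)-f(v)\}^2du\,dv$. That is positive, since $g$ is not constant. So along a subsequence $p$ and $q$ are constant and $c$ converges, and in the limit $g(ps)=f(qs+c)$ for all $s$. Then $q\ne0$ and $p/q$ is a period of $g$. It is therefore an integer, so $|q|=1$. This proves (i).

If (ii) failed, we would obtain such a sequence with $f=g$ and with the mean of $d^2$ exceeding $\nu$ on each line. In the limit $g(ps)=g(\pm s+c)$. Since $g$ has smallest period 1, we have $p=1$. The plus sign forces $c=0$. The minus sign makes $g$ symmetric, hence even, and again $c=0$. So $d$ vanishes on the limiting line, a contradiction. ∎

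The second lemma deals with partial reversals, as in the second example of Section 3. It is essential that $c_0$ does not depend on $\nu$.

**Lemma 4.** *Let $g$ be even. There is $c_0\in(0,1)$, depending only on $A$ and $\kappa$, such that for each $\nu>0$ there is $\tau\in(0,\nu/2)$ with the following property for large $n$. If $\omega$ is diffuse, $|J|\ge n^{3\kappa}$ and $\operatorname{av}_Jd(u_j,v_j)^2\le\tau$ almost surely, then some nonrandom signs $s_j$ satisfy*
$$P(\operatorname{av}_J|s_jv_j-u_j|^2\le\nu)\ge c_0.$$

*Proof.* Put $r=\lceil2D/\kappa\rceil+1$, $L=2^r$ and $c_0=L^{-2}$. For $X=(\theta,\zeta)$, let $s_j(X)$ be a sign attaining the minimum in $d(u_j,v_j)$. If some fixed sign vector differs from $s(X)$ in at most $\nu|J|$ places with probability at least $c_0$, we are done. Suppose there is no such vector. Then, with probability at least $\frac12$, independent copies $X_1,\ldots,X_L$ have sign vectors that differ pairwise in more than $\nu|J|$ places. We work on this event.

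For $\chi\in\{\pm1\}^L$, let $J_\chi$ be the set of $j\in J$ with $s_j(X_i)=\chi_i$ for all $i$. Call $\chi$ *heavy* if $|J_\chi|\ge\alpha|J|$, where $\alpha=\nu2^{-L}$. For any $i\ne i'$, some heavy $\chi$ has $\chi_i\ne\chi_{i'}$. The matrix whose columns are the heavy vectors thus has $2^r$ distinct rows. Its entries are $\pm1$, so its rank is at least $r$.

Put $Z=\sum_i\zeta_i$ and $\theta_\chi=\sum_i\chi_i\theta_i$, and let $\omega_\chi$ be the frequency of $\theta_\chi$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in J_\chi}|u_j(Z-\theta_\chi)|^2\le L^2\tau|J|.$$
Let $\mathcal K(x)=\sum_{|k|<K}(1-|k|/K)e(kx)\ge0$ be the Fejér kernel, with $K=\lceil8/\alpha\rceil$. If $\tau$ is small enough and $\chi$ is heavy, then $\mathcal K\{u_j(Z-\theta_\chi)\}\ge K/2$ on at least half of $J_\chi$. Its average over $J$ is then at least 2. Hence, for some $0<|k|<K$,
$$|\operatorname{av}_Je\{ku_j(Z-\theta_\chi)\}|\ge1/(2K).$$
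So the vector $(e\{ku_j(Z)\})_{j\in J}$ resonates with $\omega_\chi$. This happens for $r$ linearly independent vectors $\chi$.

For any $r$ fixed linearly independent vectors $\chi$, the joint density of the $\omega_\chi$ is at most $n^{\kappa r}$. To see this, choose a nonzero $r\times r$ minor, which has modulus at least 1, and condition on the remaining $\omega_i$. By (4.2), the probability that $r$ fixed vectors resonate with these $r$ frequencies is at most $n^{-\kappa r/2}$ for large $n$. A union bound over $Z$, the $\chi$'s and the $k$'s gives probability $O(n^{D-\kappa r/2})=o(1)$. This contradicts the lower bound $\frac12$. ∎

The next two lemmas share a setting. The pair $(\theta,\delta)$ is random, $\omega$ is diffuse, and $\delta\in\Gamma$ has frequency at most $2\max\Omega$ in modulus. We write $x_j=u_j(\delta)$. The set $J$ and the number $N\ge n^{3\kappa}$ are nonrandom, and

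$$\sum_{j\in J}x_j^2\le N\quad\text{almost surely}. \tag{4.6}$$

In both proofs we condition on an event, and then take $L=\lceil16D/\kappa\rceil$ independent copies $(\theta_i,\delta_i)$ and independent fair signs $b_i$. We put $Z=\sum_ib_i\delta_i$, so that $\sum_Ju_j(Z)^2\le L^2N$.

**Lemma 5.** *There is a constant $C_g$ such that for each $\nu>0$ there is $\eta>0$ with the following property for large $n$. If (4.6) holds and $Ex_j^2\le\eta$ for all $j\in J$, then with probability at least $1-\nu$,*
$$\sum_Jx_j^2\le C_g\sum_J\{g(u_j+x_j)-g(u_j)\}^2+\nu N.$$

*Proof.* The function $H(u,x)=\{g(u+x)-g(u)\}^2/(1-\cos2\pi x)$ extends continuously to $\mathbb T^2$. Its mean $\bar H(x)=\int H(u,x)\,du$ is positive everywhere, by (b), and so is bounded away from zero. Also $8x^2\le1-\cos2\pi x\le2\pi^2x^2$. Approximate $H-\bar H$ uniformly by a combination of terms $e(ku+lx)$ with $k\ne0$. It then suffices to prove the following. For fixed $k\ne0$, $l$ and $\rho>0$, put
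$$Q(x)=(1-\cos2\pi x)e(lx),\qquad U(w)=\sum_JQ(w_j)e(ku_j).$$
Then $P\{|U(x)|>\rho N\}\le\rho$ if $\eta$ is small enough.

Suppose not, and condition on this event, so that now $Ex_j^2\le\eta/\rho$. Form $Z$ as above. Fix $i$, let $u$, $x$ and $U$ refer to the $i$th copy, and put
$$z_j=\sum_{i'\ne i}b_ib_{i'}u_j(\delta_{i'}).$$
The vector $z$ is symmetrically distributed and independent of the $i$th copy. Moreover $x_j+z_j=u_j(b_iZ)$.

Since $Q(0)=0$ and $Q'''$ is bounded, we have for scalar arguments
$$|Q(x+z)+Q(x-z)-2Q(x)-Q(z)-Q(-z)|\le C|x|z^2.$$
By independence, $E\sum_J|x_j|z_j^2\le(\eta/\rho)^{1/2}L^2N$. For small $\eta$, the sum of these remainders is therefore below $\rho N/2$ with probability at least $0.9$. The vectors $(Q(\pm z_j))_{j\in J}$ have norm $O(N^{1/2})$ and are independent of $\omega_i$. With probability tending to one they do not resonate with it, and then $U(\pm z)=O(n^\kappa N^{1/2})=o(N)$.

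Consequently $|U(x+z)|+|U(x-z)|\ge\rho N$ with probability at least $0.8$. By symmetry, $|U(x+z)|\ge\rho N/2$ with probability at least $0.4$. On that event one of the two vectors $(Q\{u_j(\pm Z)\})_{j\in J}$ resonates with $\omega_i$, since both have norm $O(N^{1/2})$. Summing over $i$ and using (4.3) twice gives $0.4L\le6D/\kappa$, which is false. ∎

**Lemma 6.** *Let $y(\delta)=(\sin2\pi u_j(\delta))_{j\in J}$. There is $C_1$, depending only on $A$ and $\kappa$, such that (4.6) implies $P\{\|y(\delta)\|_\omega>C_1N\}\le\frac13$ for large $n$.*

*Proof.* Take $C_1=81L^2$. Suppose the conclusion fails, condition on the event, and form $Z$. The inequality $|\sin a-a|\le a^2/2$ gives
$$\sum_{j\in J}\Big|y_j(Z)-\sum_ib_iy_j(\delta_i)\Big|\le40L^2N.$$
Fix $i$. By the triangle inequality, at least one of the two values of $b_i$ makes $\|\sum_{i'}b_{i'}y(\delta_{i'})\|_{\omega_i}>C_1N$. So $\|y(Z)\|_{\omega_i}>L^2N$ with probability at least $\frac12$. As $\|y(Z)\|\le2\pi LN^{1/2}$, this is resonance. Then (4.3) gives $L/2\le3D/\kappa$, which is false. ∎

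*Proof of Proposition 1.* We prove the following assertion, for some constant $C'$ and all large $n$.

(∗) If $(\theta,\zeta)$ is random, $\omega$ has density at most $n^{\kappa/2}$, and $M\le M_0$ almost surely for some $M_0\ge n^{3\kappa}$, then with positive probability there are admissible signs making the left side of (4.5) at most $C'M_0$.

This suffices. Consider the open set of $\omega$ at which the proposition fails with $C=2C'$, and choose witnesses $(\phi,\zeta)$ measurably. Divide the set into $O(\log n)$ classes, on each of which $M+n^{3\kappa}$ lies in some interval $(M_0/2,M_0]$. By (∗), each class has measure less than $n^{-\kappa/2}$.

*A contraction step.* Fix $0<\nu<\frac1{10}$. Suppose that $\omega$ has density at most $n^\kappa/2$, that $M\le M_0$, and that for some nonrandom admissible signs $\sum_jx_j^2\le N$ almost surely. Suppose too that $N\ge C_\nu M_0$, where $C_\nu\ge1$ is a sufficiently large constant. We show that for some nonrandom admissible signs,

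$$P\Big(\sum_jx_j^2\le4\nu N\Big)\ge c_0/2. \tag{4.7}$$

Take $\eta$ from Lemma 5 and put $J_0=\{j:Ex_j^2>\eta\}$, so that $|J_0|\le N/\eta$. Split the remaining indices according to the sign $s_j$. On each of the two parts, $x_j=u_j(\pm\zeta-\theta)$ and $g(v_j)=g(u_j+x_j)$. By Lemma 5, with probability at least $1-2\nu$,

$$\sum_{j\notin J_0}x_j^2\le C_gM_0+2\nu N\le3\nu N. \tag{4.8}$$

If $|J_0|\le\nu N$, this proves (4.7). Otherwise $|J_0|>\nu C_\nu M_0\ge n^{3\kappa}$. If $g$ is even, take $\tau$ from Lemma 4 with $\nu\eta$ in place of $\nu$. If $g$ is asymmetric, take $\tau=\nu\eta$. By Lemma 2 and Lemma 3(ii), with probability at least $1-\nu$,

$$\operatorname{av}_{J_0}d(u_j,v_j)^2\le\tau/2+C(\tau)M_0/|J_0|\le\tau, \tag{4.9}$$

provided $C_\nu$ is large. Thus (4.8) and (4.9) hold together with probability at least $\frac12$.

In the asymmetric case, (4.9) gives $\sum_{J_0}x_j^2\le\nu\eta|J_0|\le\nu N$. In the even case, condition on (4.8) and (4.9) and apply Lemma 4. After changing the signs on $J_0$, the same bound holds with conditional probability at least $c_0$. This proves (4.7).

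*Iteration.* Start with all signs positive and $N=n$. While $N\ge C_\nu M_0$, apply the step, condition on the event in (4.7), and replace $N$ by $4\nu N$. There are at most $1+\log n/\log\{1/(4\nu)\}$ steps, and each multiplies the density bound by at most $2/c_0$. Because $c_0$ does not depend on $\nu$, we can fix $\nu$ so small that the total factor is at most $n^{\kappa/4}$ for large $n$. The density condition is then met at every step.

We finish with a diffuse law and nonrandom signs for which $\sum_jx_j^2\le C_\nu M_0$. Apply Lemma 6, with $N=C_\nu M_0$, to each of the sets $\{j:s_j=1\}$ and $\{j:s_j=-1\}$. With probability at least $\frac13$ we get $\|y\|_\omega\le2C_1C_\nu M_0$. This proves (∗). ∎

We can now show that errors of shape and errors of frequency are orthogonal over the entire band. Write $\|h\|_{C^1}=\|h\|_\infty+\|h'\|_\infty$.

**Proposition 2.** *Let $\Omega_n$ be as in Proposition 1. Suppose $f=g+h\in\mathcal F$ satisfies $\int hg'=0$, and that $f$ is even if $g$ is. Then, for all $\theta\in\Omega_n\times\mathbb T$ and $\zeta\in\Theta^\pm$,*

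$$\Big|\sum_j\{f(v_j)-g(u_j)\}^2-\sum_jh(u_j)^2-M\Big|\le C\|h\|_{C^1}(M+n^{3\kappa}), \tag{4.10}$$

*where $C$ does not depend on $f$.*

*Proof.* With $x$ and $y$ as in Proposition 1, both $f$ and $g$ take the same values at $v_j$ as at $u_j+x_j$. The $j$th term on the left of (4.10) is therefore the value at $(u_j,x_j)$ of
$$2h(u+x)\{g(u+x)-g(u)\}+h(u+x)^2-h(u)^2.$$
Since $g'$ and $h'$ are Lipschitz, this equals
$$(2\pi)^{-1}F(u)\sin2\pi x+O(\|h\|_{C^1}x^2),\qquad F=2hg'+2hh'.$$
Now $\int F=0$ and $\|F'\|_2\le C\|h\|_{C^1}$. Apply (4.1) and (4.5). ∎

### 4.5. Proofs of the statistical results

Take $\kappa=1/(50\beta)$. Let $\Omega_n$ be a full sequence on which Theorem 1 and Proposition 1 hold, and on which the constant vector $\mathbf 1$ does not resonate with $\omega$. The last requirement can be met by (4.2). Fix any sequence of true values in $\Omega_n\times\mathbb T$. Probabilities now refer to the errors.

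*Proof of Theorem 2.* For $f\in\mathcal F$ and $\zeta\in\Theta$, put $\Delta_j=f(v_j)-g(u_j)$. We use the entropy bound for Hölder balls, Dudley's inequality and Gaussian concentration (van der Vaart and Wellner, 1996, Theorem 2.7.1, Corollary 2.2.8 and Proposition A.2.1). The vectors $\Delta$ have sup-norm entropy at most $Cz^{-1/\beta}+O\{\log(n/z)\}$ at radius $z$. Hence, for $z\ge r_n$,
$$E\sup_{\|\Delta\|^2\le nz^2}\Big|\sum_j\epsilon_j\Delta_j\Big|\le Cn^{1/2}z^{1-1/(2\beta)}+O\{z(n\log n)^{1/2}\}.$$
This is at most $nz^2/32$ when $z\ge C_2r_n$, for a large constant $C_2$. The supremum then exceeds $nz^2/16$ with probability at most $2\exp(-cnz^2)$. Sum over $z=2^kC_2r_n$, $k\ge0$, and take $C_0\ge C_2^2/8$. With probability tending to one,
$$2\Big|\sum_j\epsilon_j\Delta_j\Big|\le\tfrac12\|\Delta\|^2+C_0nr_n^2\quad\text{for all }f\text{ and }\zeta.$$
Now $S(f,\zeta)-S(g,\theta)=\|\Delta\|^2-2\sum_j\epsilon_j\Delta_j$. So on this event $(g,\theta)\in\mathcal C$, and every member of $\mathcal C$ satisfies

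$$\|\Delta\|^2\le4C_0nr_n^2. \tag{4.11}$$

The rest of the argument is deterministic, and applies to any sequence of data sets with these two properties.

The set $\mathcal F$ is compact in $C^1$. By (4.11), Theorem 1 and Lemma 3(i), every subsequential limit of shapes from $\mathcal C$ has the form $g(\pm p\,\cdot+c)$. If $g$ is asymmetric no such limit is even, so eventually $\mathcal C$ has no even member. If $g$ is even then $\mathcal C$ has one, and $\hat g$ is even. In both cases $g$ takes part in the final minimisation, so $\int\hat g'^2\le\int g'^2$. The corresponding integral for $g(\pm p\,\cdot+c)$ is $p^2\int g'^2$. Therefore every limit of $\hat g$ has $p=1$.

We next align $\hat g$ with $g$, and call the result $f=g+h$. If $g$ is asymmetric, let $f$ be the translate of $\hat g$ or $\hat g(-\,\cdot)$ nearest to $g$ in $L^2$. Optimality of the translation gives $\int hf'=0$, and so $\int hg'=0$. If $g$ is even, its only even translates are $g$ and $g(\cdot+\frac12)$. Let $f$ be the nearer to $g$ of $\hat g$ and $\hat g(\cdot+\frac12)$. Then $f$ is even, and $\int hg'=0$ by parity.

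In both cases $\|h\|_{C^1}\to0$, and (4.11) holds for $f$ and some $\zeta\in\Theta^\pm$. For large $n$, Proposition 2 yields
$$\sum_jh(u_j)^2\le4C_0nr_n^2+n^{3\kappa}\le Cnr_n^2.$$
By (4.1), with $F=h^2$ and $y=\mathbf 1$,
$$\Big|\sum_jh(u_j)^2-n\|h\|_2^2\Big|\le C\|h\|_2\,n^{1/2+\kappa}\le C\|h\|_2\,nr_n.$$
Together these give $\|h\|_2\le Cr_n$. ∎

*Proof of Theorem 3.* Keep $f=g+h$ as above, so that $\pi_f=\pi_{\hat g}$. We have $\|h\|_2\le Cn^{-2/5}$ and $\|h''\|_2\le C$. Let $h_k$ be the Fourier coefficients of $h$. Splitting at $|k|=n^{1/5}$ and using the Cauchy–Schwarz inequality, we obtain

$$\|h\|_{C^1}+\sum_k|k|^{5/4}|h_k|\le Cn^{-1/20}. \tag{4.12}$$

Let $\varphi_k$ denote either $\cos(2\pi k\,\cdot)$ or $\sin(2\pi k\,\cdot)$. Apply the Gaussian tail bound at every point of the grid of Section 4.2 and for every $k\ge1$. With probability tending to one, for all $\zeta\in\Theta^\pm$ and all $k$,

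$$2\Big|\sum_j\epsilon_j\{g(v_j)-g(u_j)\}\Big|\le M/2+C\log n, \tag{4.13}$$

$$\Big|\sum_j\epsilon_j\{\varphi_k(v_j)-\varphi_k(u_j)\}\Big|\le C(\log nk)^{1/2}\{\|\varphi_k(v)-\varphi_k(u)\|+k\}.$$

For every $\varphi_k$ that occurs in $h$ we have $\|\varphi_k(v)-\varphi_k(u)\|\le2\pi k\|x\|$, because only cosines occur when $g$ is even. By (4.5) and (4.12), it follows that

$$\Big|\sum_j\epsilon_j\{h(v_j)-h(u_j)\}\Big|\le Cn^{-1/20}(M+n^{3\kappa}). \tag{4.14}$$

Put $\ell_f(\zeta)=S(f,\zeta)-S(f,\theta)$, that is,
$$\ell_f(\zeta)=\sum_j\{f(v_j)-g(u_j)\}^2-\sum_jh(u_j)^2-2\sum_j\epsilon_j\{f(v_j)-f(u_j)\},$$
and define $\ell_g$ likewise. From (4.10) and (4.12)–(4.14), uniformly on $\Theta^\pm$,

$$|\ell_f-\ell_g|\le Cn^{-1/20}(M+n^{3\kappa}),\qquad|\ell_g-M|\le M/2+C\log n. \tag{4.15}$$

Since $3\kappa<\frac1{20}$, we have $\ell_f-\ell_g\to0$ uniformly on $\{M\le n^{3\kappa}\}$. Off this set, both $\ell_f$ and $\ell_g$ exceed $n^{3\kappa}/4$ for large $n$. The points of $\Theta$ within $n^{-A-1}$ of $\theta$ have $M\le1$, so the integrals of $\exp\{-\ell_f/(2\sigma^2)\}$ and $\exp\{-\ell_g/(2\sigma^2)\}$ are at least $n^{-C}$. The two normalised densities on $\Theta^\pm$ therefore merge in total variation. Their images under $(\xi,\psi)\mapsto|\xi|$ are $\pi_f$ and $\pi_g$. ∎

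*Proof of Theorem 4.* By Theorem 3 it is enough to find the limiting form of $\pi_g$. Put $z_j=(t_j-\bar t)/T_n$, which is bounded by (d). Note that $T_n\to\infty$, by (a). Shrink $\Omega_n$, keeping it full, so that Proposition 1 also holds for a value $\kappa'$ with $3\kappa'<\gamma$, and so that the vectors $(z_j)$ and $(z_j^2)$ do not resonate with $\omega$. Require also that $\omega$ be at least $n^{-1/4}$ from the ends of $\Omega$ and, under (e), that $\Omega_n\subset\Omega_n'$.

By (4.15), a set on which $M$ exceeds a positive power of $n$ has negligible oracle posterior probability. Suppose that $\zeta\in\Theta^\pm$ and $\big||\xi|-\omega\big|\ge\eta/T_n$. Under (e) we have $\sum_jx_j^2\ge cn^\gamma$, because $|\cos2\pi v_j-\cos2\pi u_j|\le2\pi|x_j|$. Under (e′), with $g$ asymmetric, the same follows from
$$2\pi^2\sum_jx_j^2\ge n\{1-|W(\xi-\omega)|\}.$$
In either case Proposition 1 gives $M\ge c'n^\gamma$.

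Hence the posterior concentrates on $\big||\xi|-\omega\big|\le\eta_n/T_n$, for some $\eta_n\to0$. There $v_j=\pm u_j+c+o(1)$ uniformly in $j$, where the sign is that of $\xi$ and $c$ depends on $\zeta$. By (4.1),
$$M/n=\int\{g(\pm u+c)-g(u)\}^2du+o(1).$$
If $g$ is asymmetric, the minus sign is excluded. If $g$ is even, $\zeta$ and $-\zeta$ have the same likelihood, so we may again restrict attention to the plus sign. The integral then vanishes only at $c=0$.

Letting $\eta_n\to0$ sufficiently slowly, we may thus confine the posterior to the region
$$v_j=u_j+n^{-1/2}(\alpha_1z_j+\alpha_2),\qquad|\alpha|\le\eta_nn^{1/2},$$
where $\alpha_1=n^{1/2}T_n(\xi-\omega)$ and $\eta_nn^{1/2}\to\infty$. The prior is uniform in $\alpha$.

Apply (4.1) with $F=g'^2$ to the vectors $\mathbf 1$, $(z_j)$ and $(z_j^2)$. It shows that $M=\{1+o(1)\}\|g'\|_2^2|\alpha|^2$ uniformly on this region. It also shows that the Gaussian vector
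$$V_n=n^{-1/2}\sum_j\epsilon_jg'(u_j)(z_j,1)$$
has covariance matrix tending to $\sigma^2\|g'\|_2^2$ times the identity.

The gradient of $\sum_j\epsilon_jg(v_j)$ with respect to $\alpha$ differs from $V_n$ by a Gaussian process that vanishes at $\alpha=0$. Its increments have standard deviation at most $Cn^{-1/2}|\alpha-\alpha'|$. By Dudley's inequality, its supremum over the region is $O_p(\eta_n)$. Therefore, uniformly,
$$\ell_g=\{1+o(1)\}\|g'\|_2^2|\alpha|^2-2\alpha\cdot V_n+o_p(1)|\alpha|.$$
By dominated convergence, the oracle posterior of $\alpha_1$ is within $o_p(1)$, in total variation, of the Normal law with mean $V_{n1}/\|g'\|_2^2$ and variance $\sigma^2/\|g'\|_2^2$. By Theorem 3 the same holds for $\pi_{\hat g}$. Its median therefore satisfies
$$n^{1/2}T_n(\hat\omega-\omega)=V_{n1}/\|g'\|_2^2+o_p(1),$$
which gives (2.6). ∎
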